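\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Exactly Truthful Distributed Stochastic Optimization\\ without Payments at the Optimal Regret Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network seeks the actions that maximize the sum of its users' utilities. Each utility is observed in noise, and only by the user concerned, who may lie about it. We show that lying can be made unprofitable without payments and without losing the optimal regret rate. We assume smooth utilities with nonvanishing gradients, a strongly concave sum with an interior maximizer, and a known observation law with regular, bounded likelihood ratios. Logistic noise and binary acknowledgments qualify, while Gaussian noise does not. The actions are set by obedient transmitters that share secret randomness. In our algorithm each user sends at most one bit per two timeslots. If the other users are honest, no reporting strategy increases a user's expected utility by any amount. This holds for every given horizon $T$, even if the user knows all utility functions and the entire past. The regret is $O(\sqrt T)$, which is optimal even for honest users. The hidden constant is at least exponential in the number of nodes, and we prove that under these assumptions this is unavoidable, even for approximate truthfulness.
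\end{abstract}

\section{Introduction}

Many networks have to be tuned from measurements, because no usable formula for their performance is available. Li and Assaad \cite{LA} showed that very little has to be exchanged for this purpose. Each transmitter perturbs its action at random, each receiver feeds back one noisy value of its utility, and the transmitters correlate the sum of these values with their perturbations. For a strongly concave objective, the mean squared distance to the optimum after $t$ timeslots is $O(t^{-1/2})$.

The method relies on honest feedback. In a cellular downlink the transmitters belong to the operator, but the receivers belong to customers. A receiver that doubles its reports doubles its weight in the objective. The standard remedy is to charge users for their effect on the others, which is rarely possible inside a power control loop.

This paper asks whether the same learning problem can be solved when users are selfish and no money changes hands. Three things make it difficult: \emph{i}) without payments, maximizing a sum of declared utilities is not truthful; \emph{ii}) a fast algorithm must be adaptive, so a user can manipulate where the later measurements are taken; \emph{iii}) exact truthfulness requires an honest report to be optimal even after very unlikely histories, when the algorithm is far from the optimum.

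The first difficulty can be overcome because the users in \cite{LA} know so little. Suppose that two action profiles are played in a secret order, and a user is asked which timeslot was better. It can guess the order worse than its observations allow, but it cannot guess better. It can therefore understate a preference but cannot exaggerate it. Most of our work concerns the other two difficulties.

We prove the following under the assumptions of Section~\ref{sec:model}: smooth utilities without critical points, a strongly concave sum with an interior maximizer, and a regular observation law such as the logistic or Bernoulli law.
\begin{itemize}
\item There is a payment-free algorithm in which honest reporting is an exact equilibrium for every admissible utility profile (Theorem~\ref{thm:truth}). Its mean squared error is $O(t^{-1/2})$ and its regret is $O(\sqrt T)$ (Theorem~\ref{thm:rate}). The individual utilities need not be concave.
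\item For logistic or Bernoulli observations, the order $\sqrt T$ is optimal and secrecy is necessary. Moreover, every approximately truthful algorithm has linear worst-case regret up to a horizon exponential in the number $N$ of nodes (Theorem~\ref{thm:lower}). With honest users, the constants are polynomial in $N$.
\end{itemize}
Truthfulness thus costs nothing in the dependence on $T$, and at least an exponential factor in the dependence on $N$. The algorithm establishes what is possible; its constants are far too large for practical use.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and \ref{sec:examples} give the model and examples. Section~\ref{sec:algo} presents the algorithm, Section~\ref{sec:truth} its truthfulness, and Section~\ref{sec:rate} its rate and the lower bounds. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Simultaneous perturbation goes back to Spall \cite{Spall}. Its use in networks that exchange local utility values is studied in \cite{LA} and, with multi-hop communication, in \cite{TRL}. These works assume cooperative nodes. Shamir \cite{Shamir} showed that regret of order $\sqrt T$ is unavoidable even for quadratic objectives. Tang, Abdelgalil and Poveda \cite{TAP} show that a player with information about an opponent's perturbations can steer bandit learning in a game.

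If users can declare arbitrary preferences, deterministic truthful choice without money is essentially dictatorial \cite{Gibbard,Satterthwaite}, also for convex preferences in two or more dimensions \cite{Zhou}. Randomization still loses a constant fraction of the optimal welfare \cite{FM}. Known ways around this use many independent decisions with a known prior \cite{JS}, or an oracle that verifies declarations \cite{FTZ}. We use neither.

In distributed optimization and bandit learning, truthfulness is usually obtained through payments \cite{TFL,KGJS,CW}. Chen, Egerstedt and Wang \cite{CEW} inject noise instead, which bounds the gain from lying at some cost in convergence. We know of no published algorithm for the present problem that is payment-free, exactly truthful and optimal in its regret rate.

Several ingredients are borrowed. Measuring utility by the ability to discriminate is an idea of Edgeworth, axiomatized by Argenziano and Gilboa \cite{AG}. Sampling from a Gibbs distribution is the exponential mechanism of McSherry and Talwar \cite{MT}. Mixing it with a strictly truthful component is due to Nissim, Smorodinsky and Tennenholtz \cite{NST}. Their argument needs each user to have a small influence on the objective, whereas ours applies to two users. The logarithmic cutoff in Section~\ref{sec:algo} is a standard device in analysis.

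\section{System Model}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm, $\|h\|_{C^j}$ for the largest operator norm of a derivative of $h$ of order $0,\dots,j$, and $\Lip h$ for the Lipschitz constant.

\subsection{Problem formulation}

There are $N\ge2$ nodes, each consisting of a transmitter and a user. At timeslot $t=1,\dots,T$ the transmitters play a profile $a_t\in\mathcal A=[0,1]^N$. User $i$ has an unknown mean utility $U_i:\mathcal A\to[0,1]$. It observes a real number with density $p_u$, where $u=U_i(a_t)$. Given the actions, observations are independent across users and timeslots. Put
\[
F=\sum_{i=1}^N U_i,\qquad a^*=\arg\max_{\mathcal A}F,\qquad
\mathrm{Reg}_T=\E\sum_{t=1}^T\bigl(F(a^*)-F(a_t)\bigr).
\]

The transmitters follow the algorithm and know $T$. They hear all reports and share a secret random string. Each can therefore run the same computation and apply its own coordinate, with no further exchange.

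An algorithm prescribes an \emph{honest} report, which does not depend on the utility functions. A user may use any other strategy. Its report may depend on all the utility functions, on everything that happened up to the previous report (including the coins used by then), and on its own observations since. It does not see the current coins or the current observations and reports of other users.

The algorithm is \emph{truthful} if, for every admissible $(U_1,\dots,U_N)$ and every $i$, honesty maximizes $\E\sum_{t\le T}U_i(a_t)$ when the other users are honest. This is ex post incentive compatibility with no error term.

\subsection{Basic assumptions}

\begin{itemize}
\item \emph{A1} (local utilities). $\|U_i\|_{C^3}\le L$, and $\|\nabla U_i\|\ge g_0>0$ on $\mathcal A$.
\item \emph{A2} (global utility). $\nabla^2F\preceq-\mu I$ on $\mathcal A$, and $a^*\in[\alpha,1-\alpha]^N$, where $\mu,\alpha>0$.
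\item \emph{A3} (observations). For every pair $y=(y_1,y_2)$ of possible observations with $y_1>y_2$,
\begin{equation}\label{eq:kernel}
p_u(y_1)p_{u'}(y_2)-p_{u'}(y_1)p_u(y_2)=(u-u')\,k_y(u,u'),
\end{equation}
where $k_y>0$ on $[0,1]^2$ and $\|k_y\|_{C^2}\le K\min k_y$. The function $\kappa=\int_{y_1>y_2}k_y\,dy$ has a constant finite value $\kappa_0$ on the diagonal $u=u'$.
\end{itemize}
For discrete observations the integral is a sum. Positivity of $k_y$ is the monotone likelihood ratio property. The bound involving $K$ limits what one pair of observations can reveal. The last condition says that a small utility difference is equally detectable at every utility level.

The \emph{data} $(N,L,g_0,\mu,\alpha,K,\kappa_0)$ are known to the transmitters. The constants $C,c_1,c_2,\dots$, and those in $O(\cdot)$, are positive and depend only on the data.

\section{Motivating examples}\label{sec:examples}

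\begin{eg}[acknowledgments]
Let $U_i(a)$ be the probability that user $i$ receives its packet, and let the user observe success or failure. The only relevant pair is $y=(1,0)$, and $k_y=1$. Hence \emph{A3} holds.
\end{eg}

\begin{eg}[additive noise]
Let $p_u(y)=e^{-h(y-u)}$, where $h$ is smooth, $h'$ and $h''$ are bounded, $h''>0$, and $h'''/h''$ and $h''''/h''$ are bounded. Logistic noise of any scale has these properties. Put
\[
I=\int_0^1\!\!\int_{y_2}^{y_1}h''\bigl(t-u'-s(u-u')\bigr)\,dt\,ds,\qquad Z=(u-u')I .
\]
Then $k_y=p_{u'}(y_1)\,p_u(y_2)\,I\,(e^Z-1)/Z$. The logarithm of each of the four factors has first and second derivatives in $(u,u')$ that are bounded uniformly in $y$. By translation invariance, $\kappa(u,u)$ is constant. Hence \emph{A3} holds.
\end{eg}

\begin{eg}[power control]
Let transmitter $j$ send constant-modulus symbols with power $e^{a_j}$ over independent Rayleigh channels with mean gains $s_{ji}>0$. The instantaneous signal power and interference-plus-noise power at receiver $i$ are independent exponential variables. The logarithm of their ratio, less an energy cost, is
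\[
U_i(a)=\log\frac{s_{ii}e^{a_i}}{\sigma^2+\sum_{j\ne i}s_{ji}e^{a_j}}-\eta e^{a_i}
\]
plus standard logistic noise. This is the sum-rate example of \cite{LA}, written with mean gains. On any box with the optimum in its interior, \emph{A1}--\emph{A3} hold after rescaling.
\end{eg}

\section{Truthful optimization using secret comparisons}\label{sec:algo}

\subsection{Duels and decision rules}

A \emph{duel} with design $(a,a')$ takes two timeslots. The transmitters toss a fair sign $\xi$. They play $a$ and then $a'$ if $\xi=1$, and the reverse otherwise. User $i$ observes $(y_1,y_2)$ and reports $r_i\in\{-1,1\}$. The honest report is $\operatorname{sign}(y_1-y_2)$, with a fair coin for ties. The \emph{vote} is $v_i=\xi r_i$, so $v_i=1$ is a vote for $a$. Put $V=\sum_iv_i$. By \eqref{eq:kernel}, an honest vote satisfies
\begin{equation}\label{eq:mean}
\E[v_i\mid a,a']=(u-u')\kappa(u,u'),\qquad u=U_i(a),\quad u'=U_i(a').
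\end{equation}

Votes are turned into a decision by three rules.
\begin{itemize}
\item The \emph{local rule} plays an iterate of gradient ascent. It is accurate, and it rewards honesty when the iterates stay close together.
\item The \emph{Gibbs rule} samples from $\pi_S(da)\propto e^{\lambda S(a)}da$ on $\mathcal A$, where $S$ is a rough estimate of $F$ on all of $\mathcal A$. It is inaccurate, but it rewards honesty whenever $S$ resembles an admissible objective.
\item The \emph{replay rule} plays the profile that some user voted for in a random duel. It does not optimize, but it always rewards honesty.
\end{itemize}
The purpose of each duel is secret, so every report is exposed to all three rules. The main task is to pass from one rule to the next so gradually that nobody gains by influencing the choice of rule.

\subsection{Parameters}

Set $\beta=1/(2NL)$, $q=1-\beta\mu/2$ and $d_0=\mu\alpha/8$. Let $\Pi:\mathbb R^N\to\mathcal A'=[\alpha/4,1-\alpha/4]^N$ apply to each coordinate a smooth, nondecreasing, $1$-Lipschitz function that has bounded derivatives and is the identity on $[\alpha/2,1-\alpha/2]$. Let $\chi$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

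Five parameters are chosen from the data in the following order: $\rho_0$ small, an integer $B$ large, $\delta$ small, an integer $J\ge8B$ large, and a perfect square $n_0$ large. Appendix~\ref{app:truth} makes the choice. Put
\[
\lambda=\delta^{-4},\qquad\varepsilon=\delta^5,\qquad\omega_b=\frac{2b}{B(B+1)}\quad(1\le b\le B).
\]

Choose a grid $\mathcal X\subset\mathcal A$ with $M$ points, polynomials $(e_w)_{w\in\mathcal X}$ and an integer $\ell$ such that
\begin{equation}\label{eq:bern}
\Bigl\|\sum_wh(w)e_w-h\Bigr\|_{C^2}\le\varepsilon\|h\|_{C^3}\quad\text{for all }h\in C^3(\mathcal A),\qquad\sum_w\|e_w\|_{C^2}\le\varepsilon\ell .
\end{equation}
Tensor Bernstein polynomials of high degree will do. They converge in $C^2$ for every $C^2$ function \cite{VV}, and hence uniformly on the unit ball of $C^3$, which is relatively compact in $C^2$.

Let $\mathcal S$ be the set of $S'\in C^2(\mathcal A)$ that satisfy $\|S'\|_{C^2}\le2NL$ and $\nabla^2S'\preceq-\mu I$, and whose maximizer $a_{S'}$ lies in $[\alpha,1-\alpha]^N$. It contains $F-F(0)$. For $S\in\operatorname{span}(e_w)$ and $X=(x_0,\dots,x_B)$, define
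\[
D_0^\circ(S)=\inf_{S'\in\mathcal S}\|S-S'\|_{C^2},\qquad
D_1^\circ(X,S)=\inf_{S'\in\mathcal S}\Bigl(\|S-S'\|_{C^2}+\max_b\|x_b-a_{S'}\|\Bigr).
\]
Both are $1$-Lipschitz for the norm $\|S\|_{C^2}+\max_b\|x_b\|$ on a finite-dimensional space. By mollification, fix smooth $1$-Lipschitz functions $D_0(S)$ and $D_1(X,S)$ with $D_j^\circ<D_j\le D_j^\circ+\delta^3$. The probabilities of the local rule and the replay rule are
\begin{equation}\label{eq:cutoffs}
\varphi(X,S)=\chi\Bigl(\frac{\log D_1}{\log\delta}\Bigr),\qquad\rho(S)=\rho_0\,\chi\Bigl(\frac{D_0}{d_0}\Bigr).
\end{equation}
Thus $\varphi=1$ if $D_1\le\delta^2$, and $\varphi=0$ if $D_1\ge\delta$. We take $2\delta<d_0$. Then $D_1\le\delta$ implies $D_0<d_0$ and $\rho=0$. In particular, $\varphi+\rho\le1$.

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{One epoch of size $n$, started at $x_0\in\mathcal A'$}\label{alg}
\begin{enumerate}
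\item Set $\gamma=n^{-1/4}$, $m=2\sqrt n$ and $S=0$.
\item For each batch $b=1,\dots,B$, set $z=x_{b-1}$ and run $n$ independently drawn duels of the following types.
\begin{itemize}
\item \emph{Local}, with probability $1-\gamma^2$. Draw $\Phi$ uniformly from $\{-1,1\}^N$. The design is $(x_{b-1}+\gamma\Phi,\ x_{b-1}-\gamma\Phi)$. Add $\beta V\Phi/(2\kappa_0\gamma n)$ to $z$.
\item \emph{Path}, with probability $\gamma^2/2$. Draw $(w,j)$ uniformly from $\mathcal X\times\{1,\dots,\ell\}$. The design is $(jw/\ell,\ (j-1)w/\ell)$. Add $2M\ell Ve_w/(\kappa_0B\sqrt n)$ to $S$.
\item \emph{Wide}, with probability $\gamma^2/2$. The design is a pair of independent uniform points of $\mathcal A$. Store the votes.
\end{itemize}
Path and wide duels are called \emph{global}. A duel is \emph{counted} if fewer than $m$ global duels precede it in its batch. Votes in the other duels are ignored.

After the batch, draw a standard Gaussian vector $\zeta_b$. Set $z_b=z+\gamma\zeta_b$ and $x_b=\Pi(z_b)$.
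\item Draw one profile as follows, and hold it for $Jn$ timeslots.
\begin{itemize}
\item With probability $\varphi$, take $x_b$, where $b$ has distribution $(\omega_b)$.
\item With probability $1-\varphi-\rho$, sample from $\pi_S$.
\item With probability $\rho$, draw a user, a batch and an index $l\le m$ uniformly. If the $l$-th global duel of that batch exists and is wide, take the profile that this user voted for. Otherwise take $0$.
\end{itemize}
\end{enumerate}
\end{algorithm}

The epochs have sizes $n_0,4n_0,16n_0,\dots$, where $n_0^{-1/4}\le\alpha/4$, so all actions are feasible. The first epoch starts at the center of $\mathcal A$, and each later one at the previous $x_B$. We run as many complete epochs as fit in $T$ timeslots and extend the last holding period to the horizon. Every holding period then has length $J'n$ with $J\le J'\le6J$. If no epoch fits, the center is played throughout.

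\section{Truthfulness}\label{sec:truth}

Fix a user $i$ and write $U=U_i$. The constants $C_*$, and those in $O_*(\cdot)$, may also depend on $\rho_0,B,\delta,J$. They do not depend on $n$, $T$, the utilities or the history. We first reduce truthfulness to an inequality for a single vote.

\begin{lem}\label{lem:vote}
Fix a duel and the history before it. Suppose that the other users are honest and that user $i$ is honest in all later duels. Let $\Delta(a,a')$ be the change in its expected future utility, given the design, when its vote changes from $-1$ to $1$. Put $u=U(a)$ and $u'=U(a')$. The algorithm is truthful if
\begin{equation}\label{eq:criterion}
\E_{(a,a')}\bigl[(u-u')\,k(u,u')\,\Delta(a,a')\bigr]\ge0
\end{equation}
for every duel, every history, and every function $k\ge1$ with $\|k\|_{C^2}\le K$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:vote}.\end{IEEEproof}

The next lemma says that an honest batch acts as a gradient step, both in value and in derivative.

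\begin{lem}\label{lem:batch}
Consider an honest batch started at $x\in\mathcal A'$, with result $z_b$. Condition on the types of its duels. Let $n'$ be the number of counted local duels, and put $\tau=\gamma+1-n'/n$. For every Lipschitz $h\in C^1(\mathbb R^N)$,
\begin{gather}
\E\|z_b-x-\beta\nabla F(x)\|^2\le C\tau^2,\label{eq:value}\\
\bigl\|\nabla_x\E h(z_b)-(I+\beta\nabla^2F(x))\,\E\nabla h(z_b)\bigr\|\le C\tau\Lip h.\label{eq:deriv}
\end{gather}
Averaging over the types gives $\E\tau^2\le C\gamma^2$. For large $n_0$ it also gives, for every $h\in C^1(\mathcal A')$,
\begin{equation}\label{eq:contract}
\Lip\bigl(x\mapsto\E h(x_b)\bigr)\le q\Lip h.
\end{equation}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:batch}.\end{IEEEproof}

For the path duels, define
\[
H_k=\sum_{w\in\mathcal X}e_w\sum_{j=1}^\ell(u_{w,j}-u_{w,j-1})\,k(u_{w,j},u_{w,j-1}),\qquad u_{w,j}=U(jw/\ell).
\]
Let $\psi(u)=\int_{U(0)}^uk(s,s)\,ds$. The increments of $u_{w,j}$ are $O(1/\ell)$, so the inner sum is $\psi(U(w))+O(1/\ell)$ whenever $\|k\|_{C^2}\le K$. Then \eqref{eq:bern} gives
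\begin{equation}\label{eq:H}
\|H_k-\psi\circ U\|_{C^2}\le C\varepsilon .
\end{equation}
As seen by the user, reporting honestly therefore adds to $S$ an almost exact increasing function of its own utility.

Let $\Gamma(S)=\E_{\pi_S}U$. Let $R\in[0,1]$ be the expected value of $U$ under the replay rule, given the stored votes. The expected utility per timeslot of the holding period is
\begin{equation}\label{eq:f}
f(X,S,R)=\varphi\sum_{b=1}^B\omega_bU(x_b)+(1-\varphi-\rho)\,\Gamma(S)+\rho R .
\end{equation}
At most $Bm$ global duels are counted, so $S$ stays in a bounded set that does not depend on $n$. Hence $f$ has first and second derivatives bounded by $C_*$ on a convex set containing all reachable states.

\begin{lem}\label{lem:gibbs}
For small $\delta$, the following hold.
\begin{itemize}
\item[(a)] If $D_0(S)\le2d_0$, then $\lambda\Var_{\pi_S}U\ge c_1$.
\item[(b)] For the derivative $\partial\varphi$ in any direction of norm at most one,
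\[
\Bigl|\partial\varphi\cdot\Bigl(\sum_b\omega_bU(x_b)-\Gamma(S)\Bigr)\Bigr|\le\frac{C}{\log(1/\delta)} .
\]
\end{itemize}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:gibbs}.\end{IEEEproof}

Part (b) is the reason for the logarithm in \eqref{eq:cutoffs}. With a linear cutoff the same argument would give only $O(1)$, which need not be smaller than the reward for honesty.

Put $\Theta(x)=\Pi(x+\beta\nabla F(x))$, which is a $q$-contraction. Given $x_0,\dots,x_{b-1}$, the noiseless completion of the epoch from $z_b=z$ is
\[
X_b(z)=\bigl(x_0,\dots,x_{b-1},\ \Pi z,\ \Theta\Pi z,\ \dots,\ \Theta^{B-b}\Pi z\bigr).
\]
For $k$ as in Lemma~\ref{lem:vote}, put $u_0=U(x_{b-1})$ and $g=\nabla U(x_{b-1})$. Let $\sigma_k^2$ be the mean of $(u-u')^2k(u,u')$ in a wide duel. Define
\begin{equation}\label{eq:Lambda}
\Lambda(z,S,R)=\frac{2\beta\,k(u_0,u_0)}{\kappa_0}\;g^\top\nabla_z\bigl[f(X_b(z),S,R)\bigr]
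+\frac{2}{\kappa_0B}\,\partial_Sf[H_k]+\frac{\sigma_k^2}{4NB}\,\rho(S),
\end{equation}
where $\partial_Sf$ is evaluated at $(X_b(z),S,R)$. The three terms correspond to the three types of duel.

\begin{lem}\label{lem:first}
Choose $B,\delta,J,n_0$ in this order, with $B,1/\delta,J,n_0$ large enough. For a counted duel in batch $b$, after any history, the left side of \eqref{eq:criterion} divided by $J'$ equals
\[
\E\Lambda(z_b,S,R)+O\Bigl(\frac1J+\frac{q^{B-b}}{B^2}\Bigr)+O_*(\gamma).
\]
Here $z_b,S,R$ are the values reached in the epoch if this duel is omitted and all later reports are honest.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:first}.\end{IEEEproof}

\begin{lem}\label{lem:margin}
There are $\rho_0,c_2>0$, depending only on the data, such that for small $\delta$ and at every state,
\[
\Lambda\ge c_2\frac{b}{B^2}-C\Bigl(B\delta+\frac1{\log(1/\delta)}\Bigr).
\]
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:margin}.\end{IEEEproof}

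\begin{thm}\label{thm:truth}
Under A1--A3, the parameters can be chosen from the data alone so that Algorithm~\ref{alg} is truthful for every horizon $T$. Honesty remains optimal after every history, provided that the other users are honest from then on.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:truth}.\end{IEEEproof}

\section{Convergence rate}\label{sec:rate}

\subsection{Upper bound}

Under honest reporting, only a fraction $n^{-1/2}$ of the duels are global, and the Gibbs and replay rules are used with probability $O(n^{-1/2})$. These safeguards therefore leave the rate unchanged.

\begin{thm}\label{thm:rate}
Under A1--A3, with the parameters of Theorem~\ref{thm:truth} and honest users, there is $\Omega$, depending only on the data, such that
\[
\E\|a_t-a^*\|^2\le\Omega\,t^{-1/2}\quad(1\le t\le T),\qquad\mathrm{Reg}_T\le\Omega\sqrt T .
\]
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:rate}.\end{IEEEproof}

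\subsection{Lower bounds}

The next theorem applies to all payment-free algorithms, with arbitrary messages.

\begin{thm}\label{thm:lower}
Let the observations be Bernoulli or have additive logistic noise. Consider the utilities satisfying A1 and A2 with $g_0=1/100$, $\mu=1/(50N)$, $\alpha=1/4$, and $L$ a sufficiently large absolute constant.
\begin{itemize}
\item[(a)] Even with honest users, every algorithm has $\mathrm{Reg}_T\ge c\sqrt T$ on some instance, where $c>0$ does not depend on $T$.
\item[(b)] Let $T\le\frac1{10}e^{(N-1)/128}$. If an algorithm has $\mathrm{Reg}_T\le T/64000$ on all instances with honest users, then on some instance a user gains at least $T/5$ by lying.
\item[(c)] Suppose that users see the current profile before reporting. If an algorithm has $\mathrm{Reg}_T=o(T)$ on all instances with honest users, then on some instance a user gains an amount linear in $T$ by lying.
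\end{itemize}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

By (b), any truthful algorithm with $\mathrm{Reg}_T\le\Omega\sqrt T$ on this class for all $T$ has $\Omega\ge c'e^{N/256}$ for large $N$, with an absolute constant $c'>0$. For honest users, the bounds of \cite[Theorems 4 and 5]{LA} are polynomial in $N$ on the same class. Part (c) covers all methods whose actions the users can predict, such as sinusoidal perturbations with public reports.

\section{Conclusion}

Under \emph{A1}--\emph{A3}, secret comparisons allow a network to maximize the sum of its utilities at the optimal regret rate while giving no single user any reason to lie. No payments are needed, and an exponential cost in the number of nodes cannot be avoided. Our results do not cover Gaussian noise, utilities with critical points, coalitions of users or selfish transmitters.

\appendices

\section{Proof of Lemma~\ref{lem:vote}}\label{app:vote}

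The algorithm uses a duel only through its type, design and votes. Given the design, the honest votes of the other users are independent of $\xi$ and of the observations of user $i$. Here and below, the design is understood to include the type and the variables $\Phi$ or $(w,j)$.

Reporting $1$ gives the vote $\xi$, and reporting $-1$ gives $-\xi$. The conditional advantage of reporting $1$ after observing $y$, multiplied by the density of $y$, is therefore
\[
\tfrac12\,\E_{(a,a')}\bigl[\bigl(p_u(y_1)p_{u'}(y_2)-p_{u'}(y_1)p_u(y_2)\bigr)\Delta(a,a')\bigr].
\]
For $y_1>y_2$ this is nonnegative, by \eqref{eq:kernel} and by \eqref{eq:criterion} with $k=k_y/\min k_y$. It changes sign when $y_1$ and $y_2$ are exchanged, and it vanishes at ties. So the honest report is optimal when the later reports are honest.

Now take any strategy and replace its reports by honest ones, one duel at a time from the last to the first. No replacement decreases the expected utility.

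\section{Proof of Lemma~\ref{lem:batch}}\label{app:batch}

By \emph{A3}, $\|\kappa\|_{C^2}\le K\kappa_0$, and $\partial_1\kappa+\partial_2\kappa=0$ on the diagonal. Let $\bar v_j(x,\Phi)$ be the mean vote of user $j$ in a local duel. Expanding \eqref{eq:mean} and its derivative gives
\[
\bar v_j=2\kappa_0\gamma\,\Phi^\top\nabla U_j(x)+O(\gamma^2),\qquad
\nabla_x\bar v_j=2\kappa_0\gamma\,\nabla^2U_j(x)\Phi+O(\gamma^2).
\]
The counted increments $\iota_1,\dots,\iota_{n'}$ of $z$ are i.i.d. Their law $\nu_x$ lives on a finite set that does not depend on $x$, and $\|\iota_t\|\le C/(\gamma n)$. The votes are independent given $\Phi$, and $\E\Phi\Phi^\top=I$. Hence
\[
\sum_\iota\|\nabla_x\nu_x(\iota)\|\le C\gamma,\qquad
\E\iota_t=\frac\beta n\bigl(\nabla F+O(\gamma)\bigr),\qquad
\nabla_x\E\iota_t=\frac\beta n\bigl(\nabla^2F+O(\gamma)\bigr).
\]
The total variance of the increments is at most $C/(\gamma^2n)=C\gamma^2$. The Gaussian term contributes $N\gamma^2$. This proves \eqref{eq:value}.

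For \eqref{eq:deriv}, let $\Lip h=1$ and $h_\gamma(z)=\E h(z+\gamma\zeta_b)$. Then $\|\nabla^2h_\gamma\|\le C/\gamma$, and
\[
\nabla_x\E h(z_b)=\E\nabla h(z_b)+\sum_{t=1}^{n'}\sum_\iota\nabla_x\nu_x(\iota)\;\E h_\gamma\Bigl(x+\sum_{s\ne t}\iota_s+\iota\Bigr).
\]
Expand the last factor in $\iota$. The constant term cancels because $\sum_\iota\nabla_x\nu_x(\iota)=0$. The remainders total at most $Cn\cdot\gamma\cdot\gamma^{-1}(\gamma n)^{-2}=C\gamma^2$. Restoring $\iota_t$ in the argument of $\nabla h_\gamma$ changes it by $O(\gamma^2)$. So the linear terms total $(n'/n)\beta\nabla^2F(x)\,\E\nabla h(z_b)+O(\gamma)$, which proves \eqref{eq:deriv}.

The number of global duels in a batch has mean $\sqrt n$ and variance at most $\sqrt n$. It reaches $m$ with probability at most $\gamma^2$, and otherwise $1-n'/n\le2\gamma^2$. Thus $\E\tau^2\le C\gamma^2$. The eigenvalues of $I+\beta\nabla^2F$ lie in $[1/2,1-\beta\mu]$. Applying \eqref{eq:deriv} to $h\circ\Pi$ gives \eqref{eq:contract} once $C\gamma\le\beta\mu/2$.

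\section{Proof of Lemma~\ref{lem:gibbs}}\label{app:gibbs}

Suppose that $S'\in\mathcal S$ and $\|S-S'\|_{C^2}\le2d_0$. Then $-3NLI\preceq\nabla^2S\preceq-\mu I/2$. The maximizer $a^\circ$ of $S$ satisfies
\[
\|a^\circ-a_{S'}\|\le2\|S-S'\|_{C^2}/\mu\le\alpha/2 .
\]
It is therefore at distance at least $\alpha/2$ from the boundary, and
\[
-\tfrac32NL\|a-a^\circ\|^2\le S(a)-S(a^\circ)\le-\tfrac\mu4\|a-a^\circ\|^2 .
\]
For large $\lambda$, the density of $s=\sqrt\lambda(a-a^\circ)$ under $\pi_S$ is thus at most $Ce^{-\mu\|s\|^2/4}$ everywhere, and at least $1/C$ on the unit ball.

On that ball, $\sqrt\lambda(U(a)-U(a^\circ))=\nabla U(a^\circ)^\top s+O(\lambda^{-1/2})$. Since $\|\nabla U(a^\circ)\|\ge g_0$, the lower bound on the density gives (a).

The upper bound gives $\E_{\pi_S}\|a-a_{S'}\|\le C(\|S-S'\|_{C^2}+\delta^2)$. If $\partial\varphi\ne0$, then $\delta^2\le D_1\le\delta$. Choose $S'$ with $\|S-S'\|_{C^2}+\max_b\|x_b-a_{S'}\|<D_1$. Then $|\sum_b\omega_bU(x_b)-\Gamma(S)|\le CD_1$. By \eqref{eq:cutoffs}, $|\partial\varphi|\le C/(D_1\log(1/\delta))$. The product of these bounds is (b).

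\section{Proof of Lemma~\ref{lem:first}}\label{app:first}

\subsection{The rest of the epoch}

Condition on the types of all duels in batches $b+1,\dots,B$, and on the designs and votes of the global ones. Under honesty, the law of these variables does not depend on the iterates. They fix the contributions of these batches to $S$ and $R$, and the iterates remain a Markov chain to which Lemma~\ref{lem:batch} applies. Let $\bar\tau$ be the sum of the values of $\tau$ for these batches, so that $\E\bar\tau\le C_*\gamma$. We claim that, under this conditioning,
\begin{gather}
\E\bigl[\|X-X_b(z)\|\bigm|z_b=z\bigr]\le C_*\bar\tau,\label{eq:fl1}\\
\bigl\|\nabla_z\E[f(X,S,R)\mid z_b=z]-\nabla_zf(X_b(z),S,R)\bigr\|\le C_*\bar\tau.\label{eq:fl2}
\end{gather}
The first bound follows by iterating \eqref{eq:value}.

For the second, let $h_j(x_0,\dots,x_j)$ be the conditional mean of $f$. Let $\bar h_j$ be the value of $f$ when the later iterates follow $\Theta$. The functions $\bar h_j$ have $C^2$ norms at most $C_*$. The functions $h_j$ are $C^1$, being finite sums of Gaussian averages with $C^1$ weights. Also $h_B=\bar h_B$.

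Suppose that $\|\nabla h_{j+1}-\nabla\bar h_{j+1}\|\le C_*\bar\tau$. Differentiate $h_j=\E h_{j+1}(x_0,\dots,x_j,\Pi z_{j+1})$, using \eqref{eq:deriv} for the dependence of $z_{j+1}$ on $x_j$. Replace $h_{j+1}$ by $\bar h_{j+1}$, and then replace $z_{j+1}$ by $x_j+\beta\nabla F(x_j)$ using \eqref{eq:value}. Each step costs $C_*\bar\tau$, and the result is the chain rule for $\nabla\bar h_j$. Backward induction proves \eqref{eq:fl2}.

The same argument applies to a whole epoch as a function of $x_0$, with noiseless trajectory $(x_0,\Theta x_0,\dots,\Theta^Bx_0)$.

\subsection{Later epochs}

Let $W_n(x_0)$ be the expected total utility from the start of the epoch of size $n$ to the horizon, under honesty. It is zero if there is no such epoch.

The expected utility earned during a batch is $2Ln$-Lipschitz in its starting point. By \eqref{eq:contract}, the batches of the epoch contribute at most $Cn$ to $\Lip W_n$. By Lemma~\ref{lem:gibbs}(b), the gradient in $x_0$ of $f$ along the noiseless trajectory has norm at most
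\[
L\sum_b\omega_bq^b+\frac C{\log(1/\delta)}\le\frac C{B^2}+\frac C{\log(1/\delta)} .
\]
Together with \eqref{eq:fl2}, this gives
\[
\Lip W_n\le CJn\Bigl(\frac1{B^2}+\frac1{\log(1/\delta)}+\frac1J+C_*\gamma\Bigr)+q^B\Lip W_{4n}.
\]
Take $q^B\le1/8$. Then choose $\delta,J,n_0$ so that each of the last three terms in the parentheses is at most $B^{-2}$. Backward induction over the epochs yields
\begin{equation}\label{eq:W}
\Lip W_n\le CJn/B^2 .
\end{equation}
Let $Y(z)$ be the expected utility earned in batches $b+1,\dots,B$ and in all later epochs, given $z_b=z$, divided by $J'n$. By \eqref{eq:contract} and \eqref{eq:W},
\begin{equation}\label{eq:Y}
\Lip Y\le C\bigl(1/J+q^{B-b}/B^2\bigr).
\end{equation}
The utility earned in the rest of batch $b$ does not depend on the current vote.

\subsection{A local duel}

Call the continuation with the current duel omitted the \emph{reference run}. A local duel only shifts its $z_b$. Let $Q(s)$ be the expected value of $f+Y$ when the shift is $s$. By \eqref{eq:fl2},
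\[
\nabla Q(0)=\E\,\nabla_zf(X_b(z),S,R)\big|_{z=z_b}+O(\Lip Y)+O_*(\gamma).
\]
Because of the independent term $\gamma\zeta_b$, the function $Q$ is a Gaussian smoothing of a $C_*$-Lipschitz function. Hence $\|\nabla^2Q\|\le C_*/\gamma$.

The shift is $O(1/(\gamma n))$, and changing the user's vote changes it by $\beta\Phi/(\kappa_0\gamma n)$. Therefore
\[
\frac{\Delta}{J'}=\frac{\beta}{\kappa_0\gamma}\bigl(\Phi^\top\nabla Q(0)+O_*(\gamma^2)\bigr).
\]
Also $(u-u')k(u,u')=2\gamma k(u_0,u_0)\Phi^\top g+O(\gamma^2)$. Multiply these expressions, average over $\Phi$, and multiply by $1-\gamma^2$. This gives the mean of the first term of \eqref{eq:Lambda}, with error $O(\Lip Y)+O_*(\gamma)$.

\subsection{A global duel}

The vote in a global duel affects only $S$ or $R$, and hence only the holding period of this epoch. The duel itself uses one of the $m$ places in the batch.

Couple the remaining duels of the batch with those of the reference run. The duels that cease to be counted are at most one global duel and the run of local duels just before it. This run has mean length at most $\gamma^{-2}$. So $z_b$ changes by at most $C\gamma^{-2}/(\gamma n)=C\gamma$ in mean, while $S$ and $R$ change by $O_*(\gamma^2)$. By \eqref{eq:fl1} and the bound on the second derivatives of $f$, we may evaluate $\partial_Sf$ and $\partial_Rf=\rho$ at the reference state $(X_b(z_b),S,R)$, with mean error $O_*(\gamma)$.

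In a path duel, changing the vote changes $S$ by $4M\ell e_w/(\kappa_0B\sqrt n)$. Each pair $(w,j)$ has probability $\gamma^2/(2M\ell)$. Since $n\gamma^2=\sqrt n$, the path duels contribute $\frac2{\kappa_0B}\E\,\partial_Sf[H_k]+O_*(\gamma)$.

In a wide duel, changing the vote changes $R$ by $(u-u')/(NBm)$. These duels have probability $\gamma^2/2$, so they contribute $\frac{\sigma_k^2}{4NB}\E\rho+O_*(\gamma)$.

Adding the three contributions and using \eqref{eq:Y} proves the lemma.

\section{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

Insert \eqref{eq:f} into \eqref{eq:Lambda}. The derivative of $X_b$ in direction $g$ has norm at most $L$, and $\|H_k\|_{C^2}\le C$ by \eqref{eq:H}. By Lemma~\ref{lem:gibbs}(b), the terms in which $\varphi$ is differentiated total $O(1/\log(1/\delta))$. Four terms remain.

\emph{The local rule.} If $\varphi>0$, all the iterates lie within $\delta$ of one point $\bar a\in[\alpha,1-\alpha]^N$. The map $\Pi$ is then the identity near their preimages. With $\bar g=\nabla U(\bar a)$,
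\[
g^\top\nabla_z\sum_{j\ge b}\omega_jU(x_j)=\sum_{j\ge b}\omega_j\,\bar g^\top\bigl(I+\beta\nabla^2F(\bar a)\bigr)^{j-b}\bar g+O(B\delta)\ge\omega_bg_0^2-CB\delta,
\]
because the matrices are positive definite.

\emph{The Gibbs rule.} Since $\psi'\ge1$, we have $\Cov(U,\psi\circ U)\ge\Var U$ under any distribution. By \eqref{eq:H} and $\lambda\varepsilon=\delta$,
\[
\partial_S\Gamma[H_k]=\lambda\Cov_{\pi_S}(U,H_k)\ge\lambda\Var_{\pi_S}U-C\delta .
\]

\emph{The replay rule.} We have $\sigma_k^2\ge2\Var U(a)$ for uniform $a$. This is bounded below by a constant. Indeed, on a small ball of constant radius, $U$ is close to an affine function with slope at least $g_0$.

\emph{The derivative of $\rho$.} The term $\partial_S\rho[H_k]\,(R-\Gamma)$ is $O(\rho_0)$. It vanishes unless $d_0\le D_0\le2d_0$.

By Lemma~\ref{lem:gibbs}(a), and apart from the error stated in the lemma, $\Lambda$ is therefore at least
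\[
c_3\Bigl(\varphi\,\omega_b+\frac{(1-\varphi-\rho)\mathbf 1\{D_0\le2d_0\}+\rho}{B}\Bigr)-\frac{C\rho_0}{B}\mathbf 1\{d_0\le D_0\le2d_0\}.
\]
Fix $\rho_0\le1/2$ with $C\rho_0\le c_3/2$. There are three cases.
\begin{itemize}
\item If $D_0<d_0$, then $\rho=0$, and the expression is at least $c_3\min\{\omega_b,1/B\}$.
\item If $d_0\le D_0\le2d_0$, then $\varphi=0$, and it is at least $c_3/(2B)$.
\item If $D_0>2d_0$, then $\rho=\rho_0$, and it is at least $c_3\rho_0/B$.
\end{itemize}
Both $\omega_b$ and $1/B$ are at least $b/B^2$. The lemma follows with $c_2=c_3\rho_0$.

\section{Proof of Theorem~\ref{thm:truth}}\label{app:truth}

For a duel that is not counted, $\Delta=0$. For a counted duel in batch $b$, Lemmas~\ref{lem:first} and \ref{lem:margin} bound the left side of \eqref{eq:criterion}, divided by $J'$, from below by
\[
\frac{c_2b-Cq^{B-b}}{B^2}-C\Bigl(B\delta+\frac1{\log(1/\delta)}+\frac1J\Bigr)-C_*\gamma .
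\]
Fix $\rho_0$ by Lemma~\ref{lem:margin}. Choose $B$ so that $q^B\le1/8$ and $Cq^{B-b}\le c_2b/2$ for all $1\le b\le B$. The latter is automatic for $b\ge2C/c_2$, and it holds for the finitely many smaller $b$ once $B$ is large. The first term is then at least $c_2/(2B^2)$.

Next choose $\delta$, then $J$, and finally $n_0$, so that the earlier requirements hold and the remaining terms total at most $c_2/(4B^2)$. We also take $C\varepsilon+\delta^3\le\delta^2/2$, for use in Appendix~\ref{app:rate}.

None of these choices depends on $T$, the utilities, the history or $k$. Thus \eqref{eq:criterion} holds after every history, and Lemma~\ref{lem:vote} applies.

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Here the constants may also depend on all five parameters. Since $\Pi(a^*)=a^*$ and $\nabla F(a^*)=0$, inequality \eqref{eq:value} gives
\[
\bigl(\E\|x_b-a^*\|^2\bigr)^{1/2}\le q\bigl(\E\|x_{b-1}-a^*\|^2\bigr)^{1/2}+C\gamma .
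\]
From one epoch to the next, $\gamma$ is divided by $\sqrt2$, whereas $q^B\le1/8$. Hence $\E\|x_b-a^*\|^2=O(\gamma^2)$ for $0\le b\le B$ in every epoch.

Let $S^\infty$ be the score that would result if all path duels were counted. It differs from $S$ with probability $O(\gamma^2)$. It is a sum of $Bn$ independent terms in a fixed finite-dimensional space. Each term has size $O(n^{-1/2})$ and is nonzero with probability at most $\gamma^2$. Thus $\E\|S^\infty-\E S^\infty\|_{C^2}^2=O(\gamma^2)$.

By \eqref{eq:mean}, $\E S^\infty$ is the sum over the users of $H_k$ with $k=\kappa/\kappa_0$. For this kernel $\psi(u)=u-U(0)$. By \eqref{eq:H} and the choice of $\delta$,
\[
\|\E S^\infty-(F-F(0))\|_{C^2}\le\delta^2/2-\delta^3 .
\]
Take $S'=F-F(0)$ in the definition of $D_1^\circ$. Chebyshev's inequality gives $\mathbb P(D_1>\delta^2)=O(\gamma^2)$. So $\varphi=1$ except with probability $O(\gamma^2)$.

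In every timeslot of the epoch, the profile played is therefore within $\sqrt N\gamma$ of one of the iterates, except with probability $O(\gamma^2)$. Hence $\E\|a_t-a^*\|^2=O(n^{-1/2})$. Since $t=O(n)$, the first claim follows. If no epoch fits, $T$ is bounded and the claim is trivial. The regret bound follows from $F(a^*)-F(a)\le NL\|a-a^*\|^2/2$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this proof is independent of the algorithm. Put $d=N-1$ and $\theta=1/100$. Write $a-(\frac12,\dots,\frac12)=(z,w)\in\mathbb R^d\times\mathbb R$. Choose numbers $l_i$ with $2\le|l_i|\le4$ and $\sum_il_i=0$, using pairs $(2,-2)$ and at most one triple $(2,2,-4)$. For $\bar z\in[-\frac14,\frac14]^d$ and a function $G(z)$ with values in $[0,1]$, set
\begin{align*}
U_1&=\tfrac23+\theta l_1w+2\theta\,\bar z^\top z/d-G(z)/3,\\
U_2&=\tfrac13+\theta l_2w-\theta\bigl(\|z\|^2/d+w^2\bigr)+G(z)/3,\\
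U_i&=\tfrac12+\theta l_iw\qquad(i\ge3).
\end{align*}
All values lie in $[\frac14,\frac34]$, and $|\partial_wU_i|\ge\theta$. Moreover,
\[
F(a^*)-F(a)=\theta\bigl(\|z-\bar z\|^2/d+w^2\bigr).
\]
The functions $G$ used below have $C^3$ norms bounded by an absolute constant, so \emph{A1} and \emph{A2} hold.

\emph{(a)} This is the usual testing argument; see \cite{Shamir}. Take $G=0$ and $\bar z=(\pm h,0,\dots,0)$, with laws $\mathbb P_\pm$ and regrets $\mathrm{Reg}^\pm$. The instances differ only in $U_1$, and there by $4\theta hz_1/d$. For both observation laws, $\mathrm{KL}(p_u\|p_{u'})\le C(u-u')^2$ on $[\frac14,\frac34]$. By the chain rule,
\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le Ch^2\sum_t\E_+z_{1,t}^2\le Ch^2(\mathrm{Reg}^++Th^2).
\]
Let $h=c_4T^{-1/4}$ with $c_4$ small. If $\mathrm{Reg}^+\ge Th^2$, we are done. Otherwise the divergence is at most $1/2$. Pinsker's inequality then gives $\mathbb P_+(z_{1,t}\le0)+\mathbb P_-(z_{1,t}>0)\ge1/2$ for every $t$. Hence $\mathrm{Reg}^++\mathrm{Reg}^-\ge\theta Th^2/(2d)$.

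\emph{(b)} For $s\in\{-1,1\}^d$, take $\bar z=s/4$ and $G(z)=\chi(16s^\top z/d)$. Note that $|U_1-\frac23+G/3|\le0.0225$.

If $G(z)<1$, then $s^\top z/d<1/8$. By Cauchy--Schwarz, $\|z-\bar z\|^2/d>1/64$, so the regret of that timeslot exceeds $1/6400$. Under honesty, the expected time average of $G$ is therefore at least $0.9$ for every $s$.

Now let user $1$ ignore its observations and apply the honest rule to independent samples from $p_{1/2}$. Consider the run in which it does so and $G$ is replaced by zero. The law of this run does not depend on $s$, because $\bar z$ appears only in $U_1$. The true run can be coupled to it up to and including the first action with $s^\top z/d>1/16$.

For uniform $s$, Hoeffding's inequality bounds the probability that such an action occurs by $Te^{-d/128}\le0.1$. So for some $s$, the expected time average of $G$ under this deviation is at most $0.1$. The gain per timeslot is at least $0.8/3-0.045>1/5$.

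\emph{(c)} Take $G=0$ and $\bar z=(\frac18,\dots,\frac18)$. With sublinear regret, the expected time average of $(z,w)$ tends to $(\bar z,0)$. The average utility of user $1$ then tends to $\frac23+\theta/32$.

A user who sees the current profile can generate observations with exactly the law that they would have for $\bar z=(\frac14,\dots,\frac14)$. The other utilities are the same in that instance, so the average profile tends to its optimum. The true average utility of user $1$ then tends to $\frac23+\theta/16$. The gain is $\theta T/32-o(T)$.

\end{document}
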